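# On the Coupling Strength Needed to Synchronize Lipschitz Systems over Directed Switching Topologies: Linear, Exponential, or Infinite

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when strong diffusive coupling synchronizes all globally Lipschitz systems over a given directed switching topology, and how strong it must be. The topology switches among finitely many weighted digraphs with a positive dwell time, and none of them need be connected. The inner coupling matrix is positive diagonal, the state dimension is at least two, and synchronization is uniform and exponential. A recursion on nested subspaces assigns an exponent $\nu\in[0,\infty]$ to the switching signal. Let $\phi^*(\rho)$ be the coupling strength above which all systems with Lipschitz constant $\rho$ synchronize. As $\rho\to\infty$, there are exactly three possibilities. If $\nu=\infty$, then $\phi^*(\rho)$ is of order $\rho$. If $0<\nu<\infty$, then $\phi^*(\rho)=\exp\{(1+o(1))\rho/\nu\}$. If $\nu=0$, then there is a single Lipschitz system that no coupling strength synchronizes. All three cases occur for jointly connected signals on at most four nodes over which coupling of order $\rho$ synchronizes every linear system. For signals with period $T$ and rational weights, $\nu T$ is infinite or rational and can be computed in polynomial time.

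**Index Terms:** Synchronization, directed switching topology, Lipschitz nonlinear system, coupling strength, invariant subspace.

## I. Introduction

Synchronization of diffusively coupled systems depends on the self-dynamics, the coupling strength, and the topology. Two cases are classical. On a fixed digraph with a spanning tree, strong full-state coupling synchronizes any globally Lipschitz self-dynamics [2]. Without self-dynamics, it is enough that the switching graphs jointly contain a spanning tree over intervals of bounded length [3]. This paper asks what happens when unstable nonlinear dynamics and disconnected graphs are present together.

One line of work uses Lyapunov functions and assumes that a connected graph appears frequently [4], [5]. Another allows every graph to be disconnected, but requires fast switching or an inequality that limits the Lipschitz constant in terms of the network parameters [6]–[8]. Qin, Ma, Yu, and Wang [1] proposed to follow the state in subspaces where the projected dynamics remain Lipschitz. They conclude that strong coupling suffices under joint connectivity, given two further hypotheses: a projected Lipschitz inequality, and uniform boundedness of certain state-dependent constants.

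Later work shows that joint connectivity has limits. For linear agents on undirected graphs, products of projections onto the Laplacian kernels give a sufficient bound on the tolerable instability [9], [10]. Koo, Lee, and Shim [11] note that higher gain need not give an arbitrary decay rate under joint connectivity, and assume recurrent connectivity to obtain one. Xu et al. [12] describe how uninformed followers contaminate informed ones, and change the protocol to discard such links. To our knowledge, no necessary and sufficient condition on the signal is known for Lipschitz systems, and the growth of the required gain has not been determined.

Under the assumptions of Section II, we settle both questions.

1. We characterize the signals over which every Lipschitz system synchronizes for all sufficiently strong couplings (Corollary 1). The test involves only the Laplacians and their order of appearance.
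2. We prove that the worst-case coupling strength is linear in the Lipschitz constant, exponential in it, or infinite. In the exponential case we find the exact rate (Theorems 1 and 2). Linearization about a synchronous solution cannot distinguish the three cases (Examples 1–3).
3. For periodic signals, we express the rate through the value of a finite game, and compute it in polynomial time when the weights are rational (Theorem 3). We also give purely graphical criteria for networks with a fixed leader and for undirected networks of prime order (Corollaries 2 and 3).

The subspace viewpoint comes from [1]. The subspaces preserved by every self-dynamics are the synchrony subspaces of coupled cell theory [13], [14], and the split into fast and slow motion is standard for strong coupling [15]. The new ingredients are a nested family of subspaces, one for each power of the inverse gain, and a construction of nonlinear dynamics that attains the resulting bounds.

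Section II formulates the problem, and Section III defines the exponent and states technical lemmas. Section IV treats one switching interval. Section V gives the main results, and Section VI completes their proofs. Section VII concludes.

*Notations:* $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the largest absolute entry of a vector or matrix. The standard basis vectors are $\mathbf e_i$, and $\eta_{ij}=(\mathbf e_i-\mathbf e_j)^{\mathrm T}$. The indicator vector of a set $B$ is $\mathbf 1_B$, and $\Delta=\mathrm{span}\{\mathbf 1\}\subset\mathbb R^N$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the dimensions, the family of graphs, $\Gamma$, $T_{\min}$, and $T_{\max}$.

## II. Graph Theory and Problem Formulation

### A. Graph and Matrix Theory Notions

A weighted digraph on $\mathcal V=\{1,\dots,N\}$, $N\ge2$, has $a_{ij}>0$ if $(j,i)$ is an edge from $j$ to $i$, and $a_{ij}=0$ otherwise. Its Laplacian is given by $(Ly)_i=\sum_ja_{ij}(y_i-y_j)$. A *root component* is a strongly connected component that receives no edge from outside. Its nodes are *root nodes*.

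We use the following standard facts [16], [17]. As $s\to\infty$, the stochastic matrices $e^{-sL}$ converge exponentially to a stochastic projection $\Pi$ onto $\mathrm{Ker}(L)$. The matrix $\Pi$ is a polynomial in $L$, and $\Pi L=0$. One has $\Pi_{ij}>0$ exactly when $j$ is a root node and $i$ is reachable from $j$, where $i=j$ is allowed. The rows of $\Pi$ in one root component coincide.

A subspace $W\subset\mathbb R^N$ *separates* $i$ and $j$ if $\eta_{ij}W\ne0$. Put
$$\operatorname{alg}W=\{y:\ y_i=y_j\text{ whenever }W\text{ does not separate }i,j\}.$$
We call such subspaces *algebras*. Each consists of the vectors that are constant on the blocks of a partition of $\mathcal V$, and is spanned by indicator vectors. Write $[W]_L=\sum_{r=0}^{N-1}L^rW$ for the smallest $L$-invariant subspace containing $W$. Write $\langle W\rangle_L$ for the smallest $L$-invariant algebra containing $W$.

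### B. System Model and Problem of Interest

Consider
$$\dot x_i=f(x_i)+\phi\sum_{j=1}^Na_{ij}^{\sigma(t)}\Gamma(x_j-x_i),\qquad x_i\in\mathbb R^n,\quad\phi>0.\tag{1}$$
The following assumptions hold throughout.

**Assumption 1.** The signal $\sigma$ takes values in a finite family of weighted digraphs. It is constant on intervals $[t_k,t_{k+1})$, where $t_0=0$ and $0<T_{\min}\le t_{k+1}-t_k\le T_{\max}$. Consecutive intervals may carry the same graph.

**Assumption 2.** $n\ge2$ and $\Gamma=\mathrm{diag}\{\gamma_1,\dots,\gamma_n\}>0$. Moreover $f\in\mathrm{Lip}(\rho)$, that is, $|f(x)-f(x')|\le\rho|x-x'|$ for all $x,x'$.

Put $h_{k,m}=t_{k+m}-t_k$. The signal is *periodic* if $\sigma(t+T)=\sigma(t)$ and $t_{k+m_0}=t_k+T$ for some $T$ and $m_0$.

Let $X$ and $F(X)$ be the $N\times n$ matrices with rows $x_i^{\mathrm T}$ and $f(x_i)^{\mathrm T}$. Then (1) reads $\dot X=F(X)-\phi L_{\sigma(t)}X\Gamma$. For a subspace $W$, let $d_W(X)$ be the $\|\cdot\|$-distance from $X$ to the matrices whose columns lie in $W$. The synchronization error is $d=d_\Delta$.

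**Definition 1.** System (1) *synchronizes* if there are $M,a>0$ such that all solutions satisfy $d(X(t))\le Me^{-a(t-s)}d(X(s))$ for $t\ge s\ge0$. The *critical coupling* is
$$\phi^*(\rho)=\inf\{\phi_0:\ \text{(1) synchronizes for all }\phi\ge\phi_0\text{ and all }f\in\mathrm{Lip}(\rho)\},$$
with $\inf\emptyset=\infty$.

Our problem is to determine the growth of $\phi^*$ from $\sigma$.

## III. Technical Lemmas

The lemmas of this section are proved in the Appendices.

A *filtration* is a nondecreasing sequence $S=(S_q)_{q\in\mathbb Z}$ of subspaces of $\mathbb R^N$ with $S_q=\Delta$ for $q\le0$. Its largest member is $S_\infty$, and its *order* is $\sup\{q:S_q=\Delta\}$. The space $S_q$ will contain the state up to an error of size about $\phi^{-q}$.

For a Laplacian $L$, define two operators on filtrations by
$$(\mathsf CS)_q=\big[S_q+\operatorname{alg}(\mathsf CS)_{q-1}\big]_L,\qquad(\mathsf PS)_q=\Pi\operatorname{alg}(\Pi S_q),\qquad q\ge1.\tag{2}$$
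The operator $\mathsf C$ describes the fast motion near either end of a switching interval. There the nonlinearity can create a new direction only at the price of a factor $1/\phi$. The operator $\mathsf P$ describes the slow motion of the root components. One interval acts on a filtration by
$$S\ \longmapsto\ U=\mathsf CS\ \longmapsto\ K=\mathsf PU\ \longmapsto\ V=\mathsf CK.\tag{3}$$

**Definition 2.** The *initial filtration* has $S_q=\mathbb R^N$ for $q\ge1$. Apply (3) to it with the graphs $\sigma(t_k),\dots,\sigma(t_{k+m-1})$ in turn, and let $\omega(k,m)$ be the order of the result. The *exponent* of the signal is
$$\nu=\sup_{m\ge1}\ \inf_{k\ge0}\ \frac{\omega(k,m)}{h_{k,m}}\in[0,\infty].\tag{4}$$

**Lemma 1.**

1. If $S_q=W$ at $N$ consecutive indices, then $(\mathsf CS)_q=\langle W\rangle_L$ at the last of them.
2. In (3), the first and the largest spaces evolve on their own:
$$V_1=\Pi\operatorname{alg}(\Pi S_1),\tag{5}$$
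$$V_\infty=\big\langle\Pi\langle S_\infty\rangle_L\big\rangle_L.\tag{6}$$
3. $\nu>0$ if and only if, for some $m$, $\omega(k,m)\ge1$ for all $k$. Likewise, $\nu=\infty$ if and only if, for some $m$, $\omega(k,m)=\infty$ for all $k$. If $\nu<\infty$, then $\nu\le2(N-1)/T_{\min}$.
4. $\omega(k,m+m')\ge\omega(k,m)+\omega(k+m,m')$. For a periodic signal, $\nu=\lim_m\omega(0,m)/t_m$.

Next we record some estimates. For a fixed $L$, let $E(t)$ multiply the $l$th column of a matrix by $e^{-\phi\gamma_ltL}$. While $L$ is active,
$$X(t)=E(t-s)X(s)+\int_s^tE(t-s')F(X(s'))\,ds'.\tag{7}$$
If $W$ is $L$-invariant, neither $E(t)$ nor $\Pi$ increases $d_W$. There is $\mu>0$, common to all the graphs, such that
$$\|(E(t)-\Pi)X\|\le Ce^{-\mu\phi t}d(X).\tag{8}$$

**Lemma 2.** Put $\ell=\sqrt n\,\rho$. For every subspace $W\supset\Delta$,
$$d_{\operatorname{alg}W}(F(X))\le\ell\,d_W(X).\tag{9}$$
Solutions of (1) satisfy, for $t\ge s$,
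$$\|X(t)-X'(t)\|\le e^{\ell(t-s)}\|X(s)-X'(s)\|,\qquad d(X(t))\le e^{\ell(t-s)}d(X(s)).\tag{10}$$
System (1) synchronizes if and only if, for some $m$, $d(X(t_{k+m}))\le\frac12d(X(t_k))$ for all $k$ and all solutions. For fixed $f$, the set of synchronizing values of $\phi$ is open.

The last lemma serves the lower bounds. Put $R=N2^N$ and
$$\psi_{ij}(w)=\max_{0\le r<N}|\eta_{ij}L^rw|.$$
By the Cayley–Hamilton theorem,
$$|\eta_{ij}\Pi w|\le C\psi_{ij}(w),\qquad\psi_{ij}(e^{sL}w)\le C\psi_{ij}(w)\quad\text{for }|s|\le R.\tag{11}$$
Let $\Lambda$ be the finite set of rows $\eta_{ij}L^r$ and $\eta_{ij}\Pi$, taken over all $i\ne j$, all $0\le r<N$, and all graphs of the family.

**Lemma 3.** There are $c_0,C>0$ such that the following hold for every $L$ of the family.

1. For every $w\in\mathbb R^N$ there is an interval $J\subset[0,1]$ of length $c_0$ on which $|\eta_{ij}e^{-sL}w|\ge c_0\psi_{ij}(w)$ for all $i,j$.
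2. For every interval $J\subset[-R,R]$ of length $c_0$ and every $0\le r<N$, there is a smooth $b$ supported in $J$ with $|b|,|b'|\le C$ and $\int b(s)e^{sL}ds=L^r$.
3. For all $w,v\in\mathbb R^N$ there is $\theta\in[0,1]$ with $|\eta(w+\theta v)|\ge c_0\max\{|\eta w|,|\eta v|\}$ for all $\eta\in\Lambda$.

## IV. Evolution of Systems over One Interval

In this section $L$ is fixed on $[0,h]$, where $T_{\min}\le h\le T_{\max}$. No connectivity is required. The filtrations $S,U,K,V$ are related by (3).

### A. Upper Bounds

**Lemma 4.** Let $W\supset\Delta$ be a subspace, $\mathcal A=\langle W\rangle_L$, and $\mathcal B=\langle\Pi\mathcal A\rangle_L$. For $0\le t\le h$,
$$d_{\mathcal B}(X(t))\le e^{\ell t}d_W(X(0))+Ce^{(C\ell-\mu\phi)t}d(X(0)).$$

*Proof.* Note that $\mathcal B\subset\mathcal A$. Let $Y$ have columns in $\mathcal A$. Write $Y=Y_0+Z$, where $Y_0$ has columns in $\mathcal B$ and $\|Z\|=d_{\mathcal B}(Y)$. Both $E(t)Y_0$ and $\Pi Z$ have columns in $\mathcal B$, so (8) gives
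$$d_{\mathcal B}(E(t)Y)\le Ce^{-\mu\phi t}d_{\mathcal B}(Y).$$

Let $X'$ be the solution starting at a matrix nearest to $X(0)$ with columns in $\mathcal A$. Its columns stay in $\mathcal A$, because $\mathcal A$ is an invariant algebra. Also $d(X'(0))\le2d(X(0))$. The last display, (7), (9), and Gronwall's inequality yield $d_{\mathcal B}(X'(t))\le Ce^{(C\ell-\mu\phi)t}d(X(0))$. Comparing $X$ with $X'$ by (10) finishes the proof. ∎

For the exact exponent we need the growth factor $e^{\rho h}$, with no constant multiplying $\rho$. Fix $\beta>0$ and suppose $\rho\le\beta\ln\phi$. Write $a\lesssim b$ if $a\le(\ln\phi)^Cb$ for all $\phi\ge C$. Here $C$ may also depend on $\beta$, $q$, $S$, and the constants in the hypothesis. It does not depend on $f$, $h$, the solution, or the number $D$ below.

**Lemma 5.** If $d_{S_q}(X(0))\lesssim D\phi^{-q}$ for every $q\ge0$, then $d_{V_q}(X(h))\lesssim e^{\rho h}D\phi^{-q}$ for every $q\ge0$.

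*Proof.* Put $\tau=(\ln\phi)^2/\phi$, so that $\ell\tau\lesssim\phi^{-1}$. Call a quantity *negligible* if it is $O(D\phi^{-p})$ for every $p$. By (10), $d(X(t))\le\phi^CD$ on $[0,h]$.

*Step 1: the initial transient.* By (2), (7), and (9),
$$d_{U_q}(X(t))\le d_{S_q}(X(0))+\ell\int_0^td_{U_{q-1}}(X(s))\,ds.$$
Starting from (10) for $q=0$, induction gives $d_{U_q}(X(t))\lesssim D\phi^{-q}$ on $[0,\tau]$.

*Step 2: the root components.* Each root component is a closed, strongly connected subsystem. Lemma 4, applied to it with $W$ the whole space, shows that its internal disagreement is negligible on $[\tau,h]$.

For a root node $i$, let $z_i^{\mathrm T}$ be the $i$th row of $\Pi X$. It is a convex combination of the states in that component. Since $\frac d{dt}\Pi X=\Pi F(X)$, the difference $\dot z_i-f(z_i)$ is negligible on $[\tau,h]$. Hence, for root nodes $i,j$,
$$|z_i(t)-z_j(t)|\le e^{\rho h}|z_i(\tau)-z_j(\tau)|+\text{negligible}.$$
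If $\Pi U_q$ does not separate $i,j$, then $\eta_{ij}\Pi$ annihilates $U_q$. By Step 1, the right side is then $\lesssim e^{\rho h}D\phi^{-q}$.

Define a matrix $Z$ as follows. In each block of $\operatorname{alg}(\Pi U_q)$ that contains a root node, choose one such node $j$ and give every node of the block the row $z_j(t)^{\mathrm T}$. Set the other rows to zero. Then $\Pi Z$ has columns in $K_q$. Moreover, $\Pi X-\Pi Z=\Pi(\Pi X-Z)$ involves only the rows of root nodes. Therefore
$$d_{K_q}(\Pi X(t))\lesssim e^{\rho h}D\phi^{-q},\qquad\tau\le t\le h.\tag{12}$$

*Step 3: all nodes.* For $t\ge\tau$, (7) gives
$$X(t)-\Pi X(t)=(E(\tau)-\Pi)X(t-\tau)+\int_{t-\tau}^t(E(t-s)-\Pi)F(X(s))\,ds.$$
The first term on the right is negligible. The space $V_q$ is $L$-invariant and contains $K_q$ and $\operatorname{alg}V_{q-1}$. Thus
$$d_{V_q}(X(t))\le d_{K_q}(\Pi X(t))+2\ell\tau\max_{[t-\tau,t]}d_{V_{q-1}}(X)+\text{negligible}.$$
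For $q=0$, we have $V_{-1}=V_0=\Delta$ and $2\ell\tau\le1/2$. Taking maxima and using Step 1 and (12) gives $\max_{[0,h]}d(X)\lesssim e^{\rho h}D$. Induction on $q$ now gives $d_{V_q}(X(t))\lesssim e^{\rho h}D\phi^{-q}$ on $[q\tau,h]$. ∎

### B. Lower Bounds

We treat the nonlinearity as an input. Put $\kappa=\phi\gamma_1$ and consider
$$\dot y=-\kappa Ly+u,\qquad y\in\mathbb R^N.\tag{13}$$
The pair $(y,u)$ is *admissible* if $|u_i-u_j|\le|y_i-y_j|$ for all $i,j$ at all times. A vector $y$ is *$D$-separated for $S$* if
$$|\eta y|\ge D\kappa^{1-q}\quad\text{whenever }\eta\in\Lambda\text{ and }\eta S_q\ne0.$$

**Lemma 6.** There are $\kappa_0\ge1$ and $c\in(0,1/2]$, independent of $S$ and $D$, with the following property. Let $\kappa\ge\kappa_0$, and let $y(0)$ be $D$-separated for $S$. Then there is an admissible pair on $[0,h]$ such that $y(h)$ is $cD$-separated for $V$. The input is smooth, vanishes at both endpoints, and satisfies $\|u\|\le CD$ and $\|\dot u\|\le C\kappa D$.

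*Proof.* The input consists of at most $(2N+1)2^N$ pulses in disjoint time slots.

*One pulse.* Let $y^0$ be the solution with zero input from the beginning of a slot. Let $B$ be a nonempty proper subset of $\mathcal V$. Let $b$ be smooth and supported in the slot, with $|b|\le1$. Suppose that
$$|y_i^0-y_j^0|\ge\delta\quad\text{on }\operatorname{supp}b,\quad\text{for all }i\in B,\ j\notin B.\tag{14}$$
Take $u=\theta c_1\delta\,b(t)\mathbf 1_B$, where $c_1=1/(1+2T_{\max})$ and $\theta\in[0,1]$. Then $\|y-y^0\|\le c_1\delta T_{\max}$. The differences in (14) therefore remain at least $c_1\delta$, and the pulse is admissible for every $\theta$.

For a reference time $t_*$, put $\hat y(t)=e^{\kappa(t-t_*)L}y(t)$. This vector is constant when $u=0$, and $\Pi\hat y=\Pi y$. The pulse adds $\theta v$ to it, where
$$v=c_1\delta\int b(t)e^{\kappa(t-t_*)L}\mathbf 1_B\,dt.\tag{15}$$
Choose $\theta$ by Lemma 3(3). For every $\eta\in\Lambda$, the pulse then preserves any earlier lower bound on $|\eta\hat y|$ up to the factor $c_0$. It also creates the bound $|\eta\hat y|\ge c_0|\eta v|$. Since the number of pulses is bounded, these losses amount to a constant factor.

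Take $\kappa_0\ge3R/T_{\min}$, so that the following phases do not overlap.

*Phase 1: the interval $[0,R/\kappa]$, with $t_*=0$.* Define the level of $B$ as the least $q$ with $\mathbf 1_B\in\operatorname{alg}U_q$. For each $B$ of finite level and each $0\le r<N$, use one slot of length $1/\kappa$. Treat the pairs $(B,r)$ in nondecreasing order of level. Put
$$W_q=S_q+\mathrm{span}\{L^r\mathbf 1_B:\ 0\le r<N,\ \text{level}(B)\le q-1\},$$
so that $[W_q]_L=U_q$.

We maintain the bound $|\eta\hat y|\ge cD\kappa^{1-q}$ whenever $\eta\in\Lambda$ is nonzero on $S_q$, or on an already treated vector $L^r\mathbf 1_B$ with $\text{level}(B)\le q-1$. It holds initially by hypothesis.

Suppose the next pair $(B,r)$ has level $q$, and let $i\in B$, $j\notin B$. Since $U_q$ separates $i,j$, some row $\eta_{ij}L^{r'}$ with $r'<N$ is nonzero on $W_q$. All lower levels have been treated, so $\psi_{ij}(\hat y)\ge cD\kappa^{1-q}$.

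By (11) and Lemma 3(1), the inequalities in (14) hold with $\delta=cD\kappa^{1-q}$ on a subinterval of the slot of length $c_0/\kappa$. On it, take the function of Lemma 3(2) in the variable $s=\kappa(t-t_*)$, divided by $C$. Then (15) becomes
$$v=cD\kappa^{-q}L^r\mathbf 1_B.$$
The nonzero numbers $|\eta L^r\mathbf 1_B|$ form a finite set, so this pulse gives the required new bounds.

At the end of the phase, $\hat y$ is $cD$-separated for $(W_q)$. Since $\Pi W_q=\Pi U_q$,
$$|\eta_{ij}\Pi y|\ge cD\kappa^{1-q}\quad\text{whenever }\Pi U_q\text{ separates }i,j.\tag{16}$$

*Phase 2: the interval $[T_{\min}/3,2T_{\min}/3]$, with $t_*=h$.* Now define the level of $B$ as the least $q$ with $\mathbf 1_B\in\operatorname{alg}(\Pi U_q)$. Divide the interval into $2^N$ equal slots, and use one for each $B$ of finite level. Each pulse preserves (16) up to a constant, because $\eta_{ij}\Pi\in\Lambda$.

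Let $B$ have level $q$. For large $\kappa$, its slot contains at least $c\kappa$ disjoint intervals of length $1/\kappa$. The vector $\Pi y^0$ is constant on the slot. By (11), (16), and Lemma 3(1), each of these intervals has a subinterval of length $c_0/\kappa$ on which the inequalities in (14) hold with $\delta=cD\kappa^{1-q}$.

Place a rescaled copy of one fixed smooth bump, with values in $[0,1]$, on each subinterval. Let $b$ be their sum, so that $\int b\,dt\ge c$. Since $h-t\ge T_{\min}/3$ on the slot,
$$v=c_1\delta\Big(\int b\,dt\Big)\big(\Pi\mathbf 1_B+O(e^{-c\kappa})\big).$$
For large $\kappa_0$, this gives $|\eta v|\ge c\delta$ whenever $\eta\in\Lambda$ and $\eta\Pi\mathbf 1_B\ne0$. The space $K_q$ is spanned by $\mathbf 1$ and the vectors $\Pi\mathbf 1_B$ with $\text{level}(B)\le q$. Hence $\hat y$ ends this phase $cD$-separated for $K$.

*Phase 3: the interval $[h-R/\kappa,h]$, with $t_*=h$.* Repeat Phase 1 with $(K,V)$ in place of $(S,U)$. This time $W_q=V_q$, because $LK_q=0$. Thus $y(h)=\hat y(h)$ is $cD$-separated for $V$.

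Every pulse has $\delta\le CD$ and $|\dot b|\le C\kappa$, which gives the bounds on $u$. ∎

## V. Synchronization over Switching Topologies

### A. General Switching Signals

**Theorem 1.** Under Assumptions 1 and 2, exactly one of the following holds.

1. $\nu=\infty$, and $c\rho\le\phi^*(\rho)\le C\rho$ for all $\rho\ge1$, with constants that may depend on $\sigma$.
2. $0<\nu\le2(N-1)/T_{\min}$, and
$$\lim_{\rho\to\infty}\frac{\ln\phi^*(\rho)}{\rho}=\frac1\nu.$$
3. $\nu=0$, and $\phi^*(\rho)=\infty$ for all sufficiently large $\rho$.

The lower bounds in cases 2 and 3 follow from a stronger statement, proved in Section VI.

**Theorem 2.** Under Assumptions 1 and 2, let $\nu<\infty$. There is $C_0$ such that, for every $\rho>C_0$, there is one $f\in\mathrm{Lip}(\rho)$ for which (1) fails to synchronize at every $\phi>0$ satisfying
$$\nu\ln(1+\phi)<\rho-C_0.\tag{17}$$
Suppose also that $\sigma$ is periodic, and let $\Phi$ be any countable set of values satisfying (17). Then $f$ can be chosen so that, in addition, for each $\phi\in\Phi$ some solution has $\limsup_{t\to\infty}d(X(t))=\infty$.

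*Proof of Theorem 1.* The three cases are exhaustive by Lemma 1(3).

Let $\nu=\infty$. For some $m$, recursion (6) takes $\mathbb R^N$ to $\Delta$ along any $m$ consecutive graphs. If $\mu\phi\ge C\ell$, iterating Lemma 4 and using (10) gives
$$d(X(t_{k+m}))\le Cm\exp\{\ell mT_{\max}-(\mu\phi-C\ell)T_{\min}\}\,d(X(t_k)).$$
The factor is at most $1/2$ when $\phi$ exceeds a suitable multiple of $1+\rho$. Conversely, $f(x)=\rho x$ gives $d(X(t))\ge e^{(\rho-C\phi)t}d(X(0))$. Hence $\phi^*(\rho)\ge c\rho$.

Let $0<\nu<\infty$, and fix $0<\beta<\beta'<\nu$. Choose $m$ with $\omega(k,m)\ge\beta'h_{k,m}$ for all $k$, and let $\rho\le\beta\ln\phi$. At time $t_k$, the hypothesis of Lemma 5 holds for the initial filtration with $D=d(X(t_k))$. Apply the lemma $m$ times and take $q=\lceil\beta'h_{k,m}\rceil\le\omega(k,m)$. This gives
$$d(X(t_{k+m}))\le(\ln\phi)^Ce^{\rho h_{k,m}}\phi^{-q}\,d(X(t_k))\le(\ln\phi)^C\phi^{-(\beta'-\beta)mT_{\min}}d(X(t_k)).$$
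The constants are uniform in $k$, since only finitely many graph sequences of length $m$, and finitely many values of $q$, occur. By Lemma 2, $\phi^*(\rho)\le e^{\rho/\beta}$ for all large $\rho$.

Theorem 2 gives $\phi^*(\rho)\ge e^{(\rho-C_0)/\nu}-1$. Letting $\beta\uparrow\nu$ proves case 2. Case 3 is Theorem 2 with $\nu=0$. ∎

Combining the two theorems with Lemma 1 gives the condition for strong coupling to succeed.

**Corollary 1.** The following are equivalent.

1. For every globally Lipschitz $f$, system (1) synchronizes for all sufficiently large $\phi$.
2. For some $m$, the recursion $W\mapsto\Pi\operatorname{alg}(\Pi W)$ takes $\mathbb R^N$ to $\Delta$ along any $m$ consecutive graphs of the signal.

For a periodic signal, the spaces obtained after successive periods decrease, so it is enough to run $N-1$ periods. By the last part of Theorem 2, Theorem 1 and Corollary 1 also hold for periodic signals when synchronization means only $d(X(t))\to0$.

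### B. Periodic Signals and Special Topologies

**Theorem 3.** For a periodic signal with period $T$, the number $\nu T$ is infinite or is a fraction with denominator at most $N(N-1)/2$. If the weights are rational, it can be computed in polynomial time from the list of graphs in one period.

For a graph and a set $I\subset\mathcal V$, let $I^+$ be the set of nodes that are not reachable from any root node outside $I$.

**Corollary 2.** Suppose node 1 receives no edge in any graph. If, for some $m$, the recursion $I\mapsto I^+$ takes $\{1\}$ to $\mathcal V$ along any $m$ consecutive graphs, then $\nu=\infty$. Otherwise $\nu=0$.

**Corollary 3.** Suppose all weights are symmetric and $N$ is prime. If, for some $m$, any $m$ consecutive graphs include a connected one, then $\nu=\infty$. Otherwise $\nu=0$.

Thus frequent connectivity is necessary for strong coupling to synchronize all Lipschitz systems on undirected networks of prime order.

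### C. Examples

Each example repeats the listed graphs in order, with period $T$. The union is strongly connected, but no single graph has a spanning tree.

**Example 1 (exponential coupling for all weights).** Let $N=4$. Let $\mathcal G_a$ have edges $(1,3),(2,3),(3,4)$, and let $\mathcal G_b$ have edges $(3,1),(4,2)$. The positive weights are arbitrary.

Suppose a filtration $S$ of order $w$ enters $\mathcal G_a$, and $S_{w+1}$ separates nodes 1 and 2. Then $V_{w+1}=\mathrm{Ker}(L_a)$. Its algebra $\{y:y_3=y_4\}$ is not $L_a$-invariant, so $V_{w+2}=\mathbb R^4$.

The roots of $\mathcal G_b$ are 3 and 4, so $\Pi_b\mathrm{Ker}(L_a)=\Delta$. After $\mathcal G_b$, the order is therefore $w+1$. The next space is $\mathrm{Ker}(L_b)$, which again separates 1 and 2. Hence $\nu=1/T$ and
$$\phi^*(\rho)=e^{(1+o(1))\rho T}.$$

**Example 2 (sensitivity to weights).** Let $\mathcal G_a$ have undirected edges $\{1,2\},\{3,4\}$ with weights $\alpha,\alpha'$. Let $\mathcal G_b$ have undirected edges $\{1,3\},\{2,4\}$ with weights $\beta,\beta'$. Each projection maps the kernel of the other Laplacian to $\Delta$.

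If $\beta=\beta'$, then $\mathrm{Ker}(L_a)$ is an $L_b$-invariant algebra, and (6) gives $\nu=\infty$. The same conclusion holds if $\alpha=\alpha'$.

Otherwise, $L_b(1,1,0,0)^{\mathrm T}=(\beta,\beta',-\beta,-\beta')^{\mathrm T}$ has distinct entries, and similarly with the graphs exchanged. Each interval after the first then raises the order by exactly one, so $\nu=2/T$. An arbitrarily small change of weights can thus turn a linear coupling requirement into an exponential one.

**Example 3 (no coupling suffices).** Let $N=3$, with unit weights. Use $\mathcal G_a$ with edges $(1,3),(2,3)$, then the graph with no edges, then $\mathcal G_b$ with the undirected edge $\{1,2\}$, and then $\mathcal G_c$ with the edge $(3,2)$. Recursion (5) cycles through $\mathrm{Ker}(L_a)$, $\mathbb R^3$, $\mathrm{Ker}(L_b)$, and $\mathrm{Ker}(L_c)$. Hence $\nu=0$.

**Remark 1.** In Examples 1–3, the product of the projections over one period has rank one. For linear self-dynamics, even time-varying ones, $\Pi X$ follows the uncoupled linear equation. By (7), (8), and Gronwall's inequality, $\|(I-\Pi)X(t)\|\le Ce^{(C\ell-\mu\phi)t}d(X(0))$. Thus coupling of order $1+\rho$ synchronizes every linear system in all three examples. This includes the variational equation along any synchronous solution of a $C^1$ system.

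**Example 4 (joint connectivity alone).** Let $N=3$, and use the three single-edge graphs $(1,3)$, $(2,1)$, $(3,2)$. The product of the projections maps $(y_1,y_2,y_3)$ to $(y_2,y_1,y_1)$ and has eigenvalue $-1$. For $f(x)=\rho x$, a Floquet multiplier of the error tends to $-e^{\rho T}$ as $\phi\to\infty$. For every $\rho>0$, synchronization therefore fails at all large $\phi$.

In these graphs, no node is reachable from two root components. The example shows that the boundedness hypothesis [1, Assumption 4] cannot be removed from [1, Corollary 1].

## VI. Proof of the Main Results

### A. Construction of a Nonsynchronizing System

We first realize countably many admissible pairs by one autonomous vector field.

**Lemma 7.** For $l=1,2,\dots$, let $(y^l,u^l)$ be an admissible pair on a half-line for (13), with $L=L_{\sigma(t)}$ and $\kappa=\phi_l\gamma_1$. Suppose each pair is bounded and globally Lipschitz in time. For every $\lambda\ge1$ there is $f\in\mathrm{Lip}(\lambda+3)$ such that, for each $l$, system (1) with $\phi=\phi_l$ has a solution satisfying
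$$d(X(t))=a_le^{\lambda t}d(y^l(t))$$
on that half-line, for some $a_l>0$.

*Proof.* Scaling preserves admissibility. We may therefore assume that all entries of $y^l$ and $u^l$, and their Lipschitz constants, are at most $2^{-l}/8$ in absolute value. With $s=e^{\lambda t}$, define
$$x_i^l(t)=s\,\big(2^{-l}+y_i^l(t),\,1,\,0,\dots,0\big)^{\mathrm T},\qquad G(x_i^l(t))=s\,u_i^l(t).$$
We check that $G$ is well defined and 3-Lipschitz on these points. Let $x,x'$ be two of them, with second coordinates $s,s'$.

First let both belong to the same $l$, with node indices $i,j$. As functions of $s$, both $\zeta_j=s(2^{-l}+y_j^l)$ and $su_j^l$ are 1-Lipschitz. Admissibility gives
$$|G(x)-G(x')|\le|\zeta_i(s)-\zeta_j(s)|+|s-s'|\le|\zeta_i(s)-\zeta_j(s')|+2|s-s'|\le3|x-x'|.$$

Now let them belong to $l<l'$. The ratios of their first to their second coordinates lie in $(0,1)$ and differ by at least $\frac5{16}2^{-l}$. Measuring the distance from each point to the line spanned by the other gives $|x-x'|\ge\frac15 2^{-l}\max\{s,s'\}$. On the other hand, $|G(x)|+|G(x')|\le\frac14 2^{-l}\max\{s,s'\}$. This proves the claim.

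A real-valued Lipschitz function on a subset of $\mathbb R^n$ extends to $\mathbb R^n$ with the same constant [18]. Extend $G$, and put
$$f(x)=\lambda x+G(x)\mathbf e_1.$$
For fixed $l$, the states differ only in their first coordinate. The coupling term in (1) is therefore $-\kappa s(Ly^l)_i\mathbf e_1$. Differentiating $x_i^l$ and using (13) shows that these states solve (1). ∎

*Proof of Theorem 2.* Fix $\bar y$ with $|\eta\bar y|\ge1$ for every nonzero $\eta\in\Lambda$. We claim that, for every $\phi>0$ and every $k$, there is a bounded, globally Lipschitz admissible pair on $[t_k,\infty)$ with $y(t_k)=\bar y$ and
$$d(y(t_{k+m}))\ge c^m(1+\kappa)^{-\omega(k,m)}\quad\text{for all }m\ge1.\tag{18}$$

If $\kappa<\kappa_0$, take $u=0$. Then $d(y(t))\ge e^{-C\kappa_0(t-t_k)}d(\bar y)$, which implies (18).

If $\kappa\ge\kappa_0$, then $\bar y$ is 1-separated for the initial filtration. Apply Lemma 6 on successive intervals. After $m$ intervals, $y$ is $c^m$-separated for a filtration of order $\omega(k,m)$. When this order is finite, the space with index $\omega(k,m)+1$ separates some pair of nodes. This gives (18) after decreasing $c$.

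The bounds on $u$ and $\dot u$ decrease geometrically from one interval to the next. The free motion does not increase $\|y\|$. Hence $y$ and $u$ are bounded and globally Lipschitz, as claimed.

Apply Lemma 7 with $\lambda=\rho-3$ to these pairs, for all $k$ and all $\phi>0$ that are rational or lie in $\Phi$. Fix one such $\phi$ satisfying (17). By (4), for each $m$ there is $k$ with $\omega(k,m)\le\nu h_{k,m}+1$. For the corresponding solution, (18) gives
$$\frac{d(X(t_{k+m}))}{d(X(t_k))}\ge\frac c{1+\kappa}\exp\big\{\big(\lambda-\nu\ln(1+\phi)-C\big)h_{k,m}\big\}.\tag{19}$$
Here we used $m\le h_{k,m}/T_{\min}$ and the bound on $\nu$ in Lemma 1(3).

Take $C_0=C+4$. Then $\lambda\ge1$, and the right side of (19) tends to infinity with $m$. Thus (1) does not synchronize at this $\phi$. The rationals are dense, and the synchronizing values form an open set by Lemma 2. So no value satisfying (17) synchronizes.

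For a periodic signal, we may choose $k<m_0$ in (19). One value of $k$ then occurs for infinitely many $m$, and its solution has unbounded error. This solution extends back to $t=0$ because $f$ is globally Lipschitz. ∎

### B. Computation of the Exponent

We use the theorem of Ehrenfeucht and Mycielski [19]. In a finite two-player mean-payoff game without dead ends, every position has a value, which each player can guarantee by a strategy depending only on the current position. The final rounding argument follows Zwick and Paterson [20].

*Proof of Theorem 3.* A filtration takes at most $N$ distinct values. Among any $N^2$ consecutive indices, it is therefore constant on $N$ consecutive ones. By Lemma 1(1), $(\mathsf CS)_q$ depends only on $S_{q-N^2},\dots,S_q$.

Start the recursion at $t_0$. Let $A_q^{(r)}=\operatorname{alg}(\Pi U_q)$ be computed in the first interval of period $r=0,1,\dots$. Put $M=2m_0N^2$. Then $A_q^{(r+1)}$ is a monotone function of $(A_q^{(r)},\dots,A_{q-M}^{(r)})$, and this function does not depend on $q$ or $r$.

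There are $Q=N(N-1)/2$ pairs of nodes. For a pair $e$, put
$$o_e^{(r)}=\sup\{q:A_q^{(r)}\text{ does not separate }e\}.$$
Then $\omega(0,rm_0+1)=\min_eo_e^{(r)}$.

Let $\mathcal F_e$ be the finite set of nested tuples of algebras $(\mathcal B_0,\dots,\mathcal B_M)$ whose image under the monotone function separates $e$. One has $A_{q-l}^{(r)}\supset\mathcal B_l$ exactly when $o_{e'}^{(r)}+l<q$ for all pairs $e'$ separated by $\mathcal B_l$. Monotonicity gives
$$o_e^{(r+1)}=\min_{\mathcal B\in\mathcal F_e}\ \max_{(l,e'):\ \mathcal B_l\text{ separates }e'}\big(l+o_{e'}^{(r)}\big),\tag{20}$$
with $\min\emptyset=\infty$. No maximum is empty, because $(\Delta,\dots,\Delta)$ maps to $\Delta$.

Equation (20) describes a game. At position $e$, the minimizer chooses $\mathcal B$. The maximizer then chooses $(l,e')$, receives $l\in[0,M]$, and moves to $e'$.

Delete the positions from which the maximizer can force a position with $\mathcal F_e=\emptyset$, together with the minimizer's choices that allow a deleted position. At deleted positions, $o_e^{(r)}=\infty$ for $r\ge Q$. If all positions are deleted, then $\nu=\infty$.

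Otherwise, each remaining pair has $\mathcal F_e\ne\emptyset$, so it is separated by the kernel of the first Laplacian. Thus $o_e^{(0)}=0$, and $0\le o_e^{(Q)}\le QM$. From then on, (20) is the recursion of a game without dead ends.

Its value $v_e$ per round is the mean payment on a cycle through at most $Q$ pairs. So $v_e$ has denominator at most $Q$. Fix an optimal positional strategy for either player, and split a play into cycles and at most $Q$ other rounds. Together with the bound at $r=Q$, this gives
$$|o_e^{(r)}-rv_e|\le2QM\qquad(r\ge Q).$$
By Lemma 1(4), $\nu T=\min_ev_e$.

Distinct fractions with denominators at most $Q$ differ by at least $Q^{-2}$. Hence $\omega(0,rm_0+1)$ with $r=4Q^3M+1$ determines $\nu T$. This number is computed directly from (3), without constructing the game. By Lemma 1(1), only polynomially many indices $q$ are needed. Each space that occurs is spanned by images of indicator vectors under products of at most $2N+2$ Laplacians and projections. The rational linear algebra therefore has polynomial bit complexity. ∎

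### C. Special Topologies

*Proof of Corollary 2.* If $v\ge0$ has zero set $I$, then $\Pi v$ has zero set $I^+$. Start from $v=\mathbf 1-\mathbf e_1$. By (5), its image under the successive projections lies in the first space of the filtration, and it vanishes at node 1. If the final set is not $\mathcal V$, this image is nonconstant. Then $\omega(k,m)=0$.

Conversely, suppose all vectors of $S_\infty$ are constant on $I$. Let $I_0$ be the union of the root components contained in $I$. Neither $I_0$ nor $I^+$ receives an edge from outside. The vectors constant on $I_0$ therefore form an invariant algebra, as do those constant on $I^+$. The projection $\Pi$ maps the first algebra into the second. By (6), all vectors of $V_\infty$ are constant on $I^+$.

Thus $\omega(k,m)=\infty$ if the final set is $\mathcal V$. Lemma 1(3) finishes the proof. ∎

*Proof of Corollary 3.* A connected graph gives $V_\infty=\Delta$. For the converse, we use the divisibility argument from finite-time gossiping [21], [22].

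If $\omega(k,m)\ge1$, the product of the projections is doubly stochastic with range $\Delta$. It therefore equals $\mathbf 1\mathbf 1^{\mathrm T}/N$. Each projection averages over connected components. If all $m$ graphs are disconnected, every entry of the product has a denominator that is a product of integers smaller than $N$. Such an entry cannot equal $1/N$ when $N$ is prime. Now apply Lemma 1(3). ∎

## VII. Conclusion

For finitely many digraphs switching with a dwell time, one exponent determines whether the coupling needed for all Lipschitz systems is linear in the Lipschitz constant, exponential in it, or infinite. The same exponent gives the exact rate in the exponential case.

These are worst-case results. The system built in Theorem 2 depends on the signal, need not be smooth, and uses an unbounded coordinate as a clock. A particular oscillator may need much weaker coupling. Scalar autonomous systems and singular inner coupling matrices are not classified here.

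## Appendix A: Proof of Lemma 1

1) Put $U=\mathsf CS$. At the given indices, $W\subset U_q\subset\langle W\rangle_L$. Between consecutive ones, $U_{q+1}=[\operatorname{alg}U_q]_L$. The dimension increases at each step until an invariant algebra is reached. This takes at most $N-1$ steps.

2) Equation (5) follows from $\Pi[S_1]_L=\Pi S_1$ and $LK_1=0$. By part 1, $U_\infty=\langle S_\infty\rangle_L$. This invariant algebra contains $\operatorname{alg}(\Pi U_\infty)$, so $K_\infty=\Pi U_\infty$. Applying part 1 again gives (6).

3) The first assertion holds because orders are integers and $h_{k,m}\le mT_{\max}$. By part 1, each application of $\mathsf C$ raises the index from which a filtration is constant by at most $N-1$. Hence $\omega(k,m)$ is either infinite or at most $2m(N-1)$. The other assertions follow.

4) The operators in (2) preserve inclusion and commute with shifting indices upward. A filtration of finite order $w$ is contained in the initial filtration shifted by $w$, and a filtration of infinite order is fixed. This proves the inequality.

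Splitting long windows into windows of a fixed length now shows that the supremum in (4) is a limit. For a periodic signal, $\omega(k,m+m_0)\ge\omega(0,m)$ for all $k$. Also $|h_{k,m+m_0}-t_m|$ is bounded. The formula for $\nu$ follows. ∎

## Appendix B: Proof of Lemma 2

The map $F$ is $\ell$-Lipschitz in $\|\cdot\|$ and preserves equality of rows. This gives (9).

The maps $E(t)$ are nonexpansive, so (7) and Gronwall's inequality give the first bound in (10). Comparison with a synchronous solution gives the second. The criterion for synchronization follows from (10) by iteration.

Suppose $\phi$ synchronizes. Choose $m$ so that the error contracts by $1/4$ over any $m$ intervals. Let $X,X'$ agree at $t_k$ and have coupling strengths $\phi,\phi'$. Then $X'$ solves the equation of $X$ with the extra input $(\phi-\phi')LX'\Gamma$, whose norm is at most $C|\phi-\phi'|\,d(X')$. By (7) and (10),
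$$\|X(t_{k+m})-X'(t_{k+m})\|\le C|\phi-\phi'|\,mT_{\max}e^{\ell mT_{\max}}d(X(t_k)).$$
All $\phi'$ close to $\phi$ therefore give contraction by $1/2$. ∎

## Appendix C: Proof of Lemma 3

We choose $c_0$ small enough for parts 1 and 3. Part 2 then holds for that $c_0$.

1) Let $\chi$ be the characteristic polynomial of $L$. The functions $g_{ij}(s)=\eta_{ij}e^{-sL}w$ belong to the $N$-dimensional solution space of $\chi(-d/ds)g=0$. On this space, $\max_{r<N}|g^{(r)}(0)|$ is a norm, and its value at $g_{ij}$ is $\psi_{ij}(w)$.

Discard the zero functions and normalize the others. For any tuple of at most $N^2$ functions of unit norm, analyticity gives a closed subinterval of $[0,1]$ on which none vanishes. A positive lower bound on that interval persists for nearby tuples. Compactness gives a uniform length and a uniform bound.

2) Let $p$ be the degree of the minimal polynomial of $L$, and write $e^{sL}=\sum_{l<p}\alpha_l(s)L^l$. The functions $\alpha_l$ are analytic. They are linearly independent, since the matrix $(\alpha_l^{(l')}(0))_{l,l'<p}$ is the identity. Hence there are smooth $b_l$, supported in $(0,c_0)$, with $\int b_l(s)e^{sL}ds=L^l$.

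For $J=[s_0,s_0+c_0]$, write $e^{-s_0L}L^r=\sum_{l<p}\beta_lL^l$. These coefficients are bounded for $|s_0|\le R$. Take $b(s)=\sum_l\beta_lb_l(s-s_0)$.

3) Put $\varepsilon=1/(2|\Lambda|+2)$. Choose $\theta\in[0,1]$ at distance at least $\varepsilon$ from every number $-\eta w/\eta v$ with $\eta v\ne0$. Then $|\eta(w+\theta v)|\ge\varepsilon|\eta v|$. Consequently,
$$|\eta w|\le|\eta(w+\theta v)|+|\eta v|\le(1+\varepsilon^{-1})|\eta(w+\theta v)|.$$
Any $c_0\le\varepsilon/(1+\varepsilon)$ suffices. ∎

## References

[1] J. Qin, Q. Ma, X. Yu, and L. Wang, "On synchronization of dynamical systems over directed switching topologies: An algebraic and geometric perspective," arXiv:1807.07840, 2018.

[2] C. W. Wu, "Synchronization in networks of nonlinear dynamical systems coupled via a directed graph," *Nonlinearity*, vol. 18, 2005.

[3] W. Ren and R. W. Beard, "Consensus seeking in multiagent systems under dynamically changing interaction topologies," *IEEE Trans. Autom. Control*, vol. 50, 2005.

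[4] G. Wen, W. Yu, G. Hu, J. Cao, and X. Yu, "Pinning synchronization of directed networks with switching topologies: A multiple Lyapunov functions approach," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 26, 2015.

[5] G. Casadei, L. Marconi, and A. Isidori, "About synchronization of homogeneous nonlinear agents over switching networks," arXiv:1409.4234, 2014.

[6] D. J. Stilwell, E. M. Bollt, and D. G. Roberson, "Sufficient conditions for fast switching synchronization in time-varying network topologies," *SIAM J. Appl. Dyn. Syst.*, vol. 5, 2006.

[7] T. Yang, Z. Meng, G. Shi, Y. Hong, and K. H. Johansson, "Network synchronization with nonlinear dynamics and switching interactions," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[8] Y. Chen, W. Yu, S. Tan, and H. Zhu, "Synchronizing nonlinear complex networks via switching disconnected topology," *Automatica*, vol. 70, 2016.

[9] X. Wang, J. Zhu, and J. Feng, "A new characteristic of switching topology and synchronization of linear multiagent systems," *IEEE Trans. Autom. Control*, vol. 64, 2019.

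[10] Y. Chen, T. Liu, and J. Huang, "Leader-following consensus over jointly connected switching networks is achievable for exponentially unstable linear systems," arXiv:2602.07975, 2026.

[11] S. Koo, J. G. Lee, and H. Shim, "On stability of a distributed observer over switching networks: The case of commutative coupling," arXiv:2609.26065, 2026.

[12] H. Xu, B. Wang, S. Liu, C. Shen, X. Meng, and G. Wen, "A network transformation mapping approach to synchronization of multi-agent systems with disconnected switching topologies," arXiv:2604.23203, 2026.

[13] I. Stewart, M. Golubitsky, and M. Pivato, "Symmetry groupoids and patterns of synchrony in coupled cell networks," *SIAM J. Appl. Dyn. Syst.*, vol. 2, 2003.

[14] J. M. Neuberger, N. Sieben, and J. W. Swift, "Invariant synchrony subspaces of sets of matrices," arXiv:1908.05797, 2019.

[15] J. G. Lee and H. Shim, "A tool for analysis and synthesis of heterogeneous multi-agent systems under rank-deficient coupling," *Automatica*, vol. 117, 2020.

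[16] J. S. Caughman and J. J. P. Veerman, "Kernels of directed graph Laplacians," *Electron. J. Combin.*, vol. 13, 2006.

[17] P. Chebotarev and R. Agaev, "Forest matrices around the Laplacian matrix," *Linear Algebra Appl.*, vol. 356, 2002.

[18] E. J. McShane, "Extension of range of functions," *Bull. Amer. Math. Soc.*, vol. 40, 1934.

[19] A. Ehrenfeucht and J. Mycielski, "Positional strategies for mean payoff games," *Int. J. Game Theory*, vol. 8, 1979.

[20] U. Zwick and M. Paterson, "The complexity of mean payoff games on graphs," *Theoret. Comput. Sci.*, vol. 158, 1996.

[21] G. Shi, B. Li, M. Johansson, and K. H. Johansson, "Finite-time convergent gossiping," arXiv:1206.0992, 2012.

[22] Y. Liu, B. Li, B. D. O. Anderson, and G. Shi, "Clique gossiping," arXiv:1706.02540, 2017.
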